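# Limits of mediation analysis for restricted survival time when a latent Gaussian mediator is measured only until the event

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint models are used to split an intervention effect on restricted mean survival time into a direct part and a part mediated by a latent trajectory. Valtanen et al. (2025) expressed these effects nonparametrically, up to a sensitivity parameter for an ordinal treatment-dependent confounder, and estimated them with a proportional hazards model. We determine how far that hazard model can be relaxed. We keep their Gaussian mediator model and their "legacy" summary of the trajectory, and treat the mediator parameters and the sensitivity parameter as known. The mediator is measured with Gaussian error, and only before the event. If the treatment shifts the summary, a fixed visit schedule does not identify the effects, and we derive sharp bounds for an unrestricted outcome law. Randomly timed visits restore identification, but not a polynomial rate of convergence. Suppose that the hazard lies in an arbitrarily small $C^s$ neighbourhood of a proportional hazards model, and that the initial slope is informative about the summary. With $n$ participants, $J$ distinct follow-up times and a bounded number of visits per person, the minimax error over all designs and estimators is

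$$
\exp\Big[-\Big\{\cos\frac{\pi}{J+2}+o(1)\Big\}\sqrt{(1+s/2)\log n\,\log\log n}\Big].
$$

For unrestricted timing the cosine equals one, and a single visit at a uniformly random time attains this rate. In contrast, the counterfactual survival probability at any fixed time after an informative visit can be estimated at rate $n^{-1/2}$.

## 1 Introduction

Prevention trials often record a clinical risk factor repeatedly until a disease is diagnosed. Mediation analysis asks how much of the disease-free time gained by the intervention is due to changes in that factor. Since the measurements are sparse and noisy, the mediator is commonly taken to be an underlying smooth trajectory (Zheng and Liu, 2022; Zeng et al., 2023).

The intervention may also change other behaviour that affects both the mediator and the outcome. Natural effects then depend on the joint law of two counterfactual versions of this confounder. Monotonicity determines that law for a binary confounder (Tchetgen Tchetgen and VanderWeele, 2014). Without it, bounds are available from linear programming (Miles et al., 2017) and optimal transport (Levis and Bonvini, 2026). These results take the mediator to be observed.

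Valtanen et al. (2025) combined the two settings. For a monotone trichotomous confounder, they expressed the effects on restricted mean survival time (RMST) in terms of one sensitivity parameter per covariate stratum. Their expressions are nonparametric, but contain the regression of the event time on the latent trajectory, which they estimated with a proportional hazards model. A natural improvement would be to estimate this regression flexibly as well.

The difficulty is that an early event leaves few measurements, a form of informative censoring long recognised in joint modelling (Wu and Carroll, 1988; Tsiatis and Davidian, 2004). The closest minimax theory concerns linear functionals in deconvolution (Butucea and Comte, 2009; Pensky, 2017). It includes rates between logarithmic and polynomial, but assumes a common error distribution for all individuals. With a common Gaussian error, the functional studied here can be estimated at the parametric rate. In a trial, however, the outcome itself limits how precisely the mediator can be measured. We are not aware of earlier minimax results for RMST mediation effects in this situation.

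In this study, we find the limit of the proposed improvement within the mediator model of Valtanen et al. We first derive sharp bounds under a fixed schedule. We then determine the minimax error over estimators and visit designs, including the leading constant in its exponent. The lower bound allows adaptive designs and holds even when the mediator model and the counterfactual law of the confounder are known.

Several tools are borrowed. Unbiased functions of a normal mean go back at least to Stefanski (1989). Hermite estimators and perturbations with vanishing moments are used by Lepski et al. (1999) and Cai and Low (2011). The bounds use the rearrangement inequality (Cambanis et al., 1976), and balancing losses along a time grid is familiar from batched experiments (Perchet et al., 2016).

Section 2 describes the motivating study, and Section 3 gives the model and results. Section 4 relates them to that study, and Section 5 discusses their scope. Proofs are in the appendices.

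## 2 Setting and motivation

Valtanen et al. analysed the Finnish Diabetes Prevention Study (DPS), with a lifestyle score as the confounder and diabetes-free time over 15 years as the outcome. Their mediator $M(t)$ is the body mass index that a participant would have while alive and free of diabetes. A measurement taken after diagnosis is therefore not a measurement of $M$.

In their main analysis the hazard depends on a random intercept and on the three-year legacy summary

$$
g(M)=\int_0^3\{M(t)-M(0)\}\,dt .
$$

This summary is regarded as a trait that exists at baseline and is revealed gradually. For a participant diagnosed early, little of it is ever revealed. The question is whether such participants matter, given that they are few and their event times are small.

## 3 Methods

### 3.1 Causal estimands

Let $A\in\{a^*,a\}$ be the randomised treatment, with $a^*$ denoting control. Let $U$ be a treatment-dependent confounder with finitely many levels, and let $T=\min(\widetilde T,t_{\max})$ be the restricted event time, where $\widetilde T>0$. We work within one stratum of baseline covariates and assume that every cell $(A,U)$ has positive probability. With $\tau=\mathbb E(T_{a,M_{a^*}})$, the natural direct and indirect effects are

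$$
DE=\tau-\mathbb E(T\mid A=a^*),\qquad IE=\mathbb E(T\mid A=a)-\tau .
$$

The two conditional means can be estimated at rate $n^{-1/2}$, so the problem is to learn $\tau$.

Write $p_{u'u}=P(U_{a^*}=u',U_a=u)$. For a monotone trichotomous $U$, Valtanen et al. give $p$ as a Lipschitz function of its marginals that is affine in a sensitivity parameter $\rho\in[0,1]$. We allow any fixed $p$, which also covers binary monotonicity and their step monotonicity.

### 3.2 Causal model

The potential trajectories are

$$
M_{a',u}(t)=\mu_{a',u}(t)+R(t),\qquad R(t)=R_0+\sum_{k=1}^d R_kB_k(t).
$$

The random effects are jointly Gaussian with mean zero. The basis functions are continuous and vanish at baseline. The potential outcome $T_{a',u,m}$ is a function of $a'$, $u$, $g(m)$, $R_0$ and a disturbance. The treatment, the pair $(U_{a^*},U_a)$, the random effects and the disturbance are mutually independent. Hence the five independence assumptions of Valtanen et al. hold.

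We observe $A$, $U$ and $T$ for $n$ independent participants. A visit at time $v<T$ yields $Y(v)=M(v)+\epsilon$, with independent $N(0,\sigma^2)$ errors and $\sigma>0$. Everyone is measured at baseline. Except in Corollary 1, the mediator model, $\sigma$, $p$ and the treatment probability are known.

Assume that $\operatorname{var}(R_0)>0$ and $\varsigma^2=\operatorname{var}\{g(R)\mid R_0\}>0$. Define independent standard normal variables

$$
X_0=\frac{R_0}{\operatorname{sd}(R_0)},\qquad X=\frac{g(R)-\mathbb E\{g(R)\mid R_0\}}{\varsigma}.
$$

Within each cell, $(X_0,X)$ is an affine recoding of $(R_0,g(M))$. Gaussian regression gives

$$
R(t)=b_0(t)X_0+b(t)X+\widetilde R(t),\qquad b(0)=\widetilde R(0)=0,
$$

where $\widetilde R$ is independent of $(X_0,X,T)$.

For a participant with $(U_{a^*},U_a)=(u',u)$, replacing the treated trajectory by the control trajectory leaves $X_0$ unchanged and shifts $X$ by

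$$
\theta_{u'u}=\{g(\mu_{a^*,u'})-g(\mu_{a,u})\}/\varsigma .
$$

Let $\mathbb E_u$ denote expectation given $A=a,U=u$. The Gaussian likelihood ratio then gives, for bounded $F$,

$$
\mathbb E F(T_{a,M_{a^*}})=\sum_u\mathbb E_u\{\Lambda_u(X)F(T)\},\qquad
\Lambda_u(x)=\sum_{u'}p_{u'u}\,e^{\theta_{u'u}x-\theta_{u'u}^2/2}.
\tag{1}
$$

We use two conditions.

* **(C1)** Some pair $(u',u)$ has $p_{u'u}>0$ and $\theta_{u'u}\ne0$.
* **(C2)** For some $\kappa\ge1$, $c,C>0$ and $0<t_*<t_{\max}$, we have $ct^\kappa\le|b(t)|\le Ct^\kappa$ on $(0,t_*]$.

Condition (C1) says that the treatment changes the summary. For splines, (C2) holds unless $b$ vanishes throughout the first knot interval. The usual case is $\kappa=1$, in which the initial slope is correlated with $g(R)$ given $R_0$.

### 3.3 Identification of the causal effects

Suppose that $b(v)\neq0$. In cell $(a,u)$, put

$$
Z(v)=\frac1{b(v)}\Big[Y(v)-\mu_{a,u}(v)-\frac{b_0(v)}{b_0(0)}\{Y(0)-\mu_{a,u}(0)\}\Big].
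$$

We define $Z(v)$ for everyone, although it is observed only if $T>v$. It equals $X$ plus centred Gaussian noise independent of $(X_0,X,T)$. With the known variance $\omega^2=\operatorname{var}Z(v)$,

$$
\mathbb E_u\{e^{zZ(v)-z^2\omega^2/2}\mid X_0,X,T\}=e^{zX-z^2/2}.
\tag{2}
$$

**Proposition 1.** *Suppose that all event-free participants are measured at a fixed time $v$ with $b(v)\ne0$. For $v\le t<t_{\max}$, the probability $P(T_{a,M_{a^*}}>t)$ and its integral over $t\in[v,t_{\max})$ have unbiased estimators with variance $O(1/n)$, whatever the outcome law.*

The period before the first follow-up visit is different. Let $q_u^\Lambda(\cdot\mid x_0)$ and $q_u^T(\cdot\mid x_0)$ be the quantile functions of $\Lambda_u(X)$ and $T$ given $A=a$, $U=u$, $X_0=x_0$ and $T\le v$.

**Theorem 1.** *Consider a fixed common schedule whose first follow-up visit is at $v\in(0,t_{\max})$, with $b(v)\neq0$. Leave the law of $T$ given $(A,U,X_0,X)$ unrestricted. For given $p$, the identified set of $\tau$ is $[\tau^-,\tau^+]$, where*

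$$
\tau^\pm=\sum_u\mathbb E_u\Big[\Lambda_u(X)T\,1\{T>v\}
+1\{T\le v\}\int_0^1q_u^\Lambda(r\mid X_0)\,q_u^T(r^\pm\mid X_0)\,dr\Big],
$$

*with $r^+=r$ and $r^-=1-r$. Its length is at most $v\,P(T_{a,M_{a^*}}\le v)$. The length is positive if (C1) holds and $T$ has a positive conditional density on $(0,v)$.*

Thus $\rho$ is not the only unidentified quantity. The association between the mediator and the timing of early events is also unidentified. The missing measurements are missing at random, since their absence is determined by the observed $T$, but they are missing with probability one when $T\le v$.

The endpoint $\tau^+$ is a maximum of affine functions of $\rho$, and $\tau^-$ is a minimum of such functions. The overall extremes are therefore still found at $\rho\in\{0,1\}$.

### 3.4 Hazard models and visit designs

Theorem 1 suggests scheduling earlier visits and imposing smoothness. We now determine how much these remedies achieve.

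Fix any proportional hazards model of the form used by Valtanen et al.,

$$
h^\circ_{a',u}(t\mid x_0,x)=\lambda_{a'}(t)\exp(\gamma_{a',u}+\zeta_{a',u}x+\xi_{a',u}x_0),
$$

where each $\lambda_{a'}$ is a positive step function. Decrease $t_*$ if necessary so that these functions are constant on $[0,t_*]$. For an integer $s\ge0$ and $\eta_0\in(0,1)$, let $\mathcal H_s$ consist of the hazards

$$
h_{a',u}=h^\circ_{a',u}(1+\eta_{a',u}),
$$

where all partial derivatives of $\eta_{a',u}(t,x_0,x)$ of orders $0,\dots,s$ are continuous and bounded in absolute value by $\eta_0$. The radius $\eta_0$ can be arbitrarily small.

A *$(J,N)$-design* selects in advance a set of at most $J$ follow-up times, which may depend on $n$. Each participant has at most $N$ follow-up visits, all at times in this set. Who is measured, and when, may depend on randomisation and on all previously collected data. The value $J=\infty$ means that every time is allowed. Define

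$$
\mathcal R_n(J,N)=\inf_{(J,N)\text{-designs}}\ \inf_{\widehat{IE}}\ \sup_{h\in\mathcal H_s}\mathbb E_h|\widehat{IE}-IE|,
\qquad L_n=\sqrt{\log n\,\log\log n}.
$$

**Theorem 2.** *Assume the model of Section 3.2 with (C1) and (C2). Fix $J\in\{1,2,\dots,\infty\}$ and let $1\le N\le\exp(\sqrt{\log n})$. Then*

$$
\mathcal R_n(J,N)=\exp\{-(c_J+o(1))L_n\},\qquad
c_J=\sqrt{\frac{s+2}{2\kappa}}\,\cos\frac{\pi}{J+2},
\tag{3}
$$

*where the cosine is one for $J=\infty$. The same holds for $DE$. One follow-up visit per participant suffices to attain (3). For $J=\infty$, its time can be drawn uniformly from $(0,t_{\max})$.*

In particular, for every $\alpha>0$, no such design and estimator has error $O(n^{-\alpha})$ uniformly over $\mathcal H_s$. The lower bound carries over to every larger model, including those with unknown mediator parameters or with hazards depending on the whole trajectory.

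The two hazards used for the lower bound give exactly the same law of $(A,U,T)$, and hence the same total effect. Under a fixed schedule they can be chosen to give the same law of all the data (Lemma 1 with $w=0$). Smoothness alone therefore does not restore identification.

### 3.5 Estimation

Let $H_k$ be the probabilists' Hermite polynomials. Expanding the exponential in (1) gives

$$
\tau=\sum_{u',u}p_{u'u}\sum_{k\ge0}\frac{\theta_{u'u}^k}{\sqrt{k!}}\,m_{u,k},
\qquad m_{u,k}=\frac{\mathbb E_u\{H_k(X)T\}}{\sqrt{k!}},\qquad |m_{u,k}|\le t_{\max}.
\tag{4}
$$

We estimate each coefficient from a visit time suited to its degree.

Let $q$ be the polynomial of degree at most $s$ satisfying $\int_1^2q(t)t^i\,dt=1/(i+1)$ for $i=0,\dots,s$. For $v\le t_*/2$, put

$$
Q_v(T)=\int_0^T\big[1\{t\ge v\}+q(t/v)1\{v\le t\le2v\}\big]\,dt .
$$

This surrogate for $T$ is zero when $T\le v$ and equals $T$ when $T\ge2v$.

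Assign participant $i$ an independent visit time $V_i$, and write $e_v=P(v/2\le V_i\le v)$. With $Z_i=Z(V_i)$ and its variance $\omega_i^2$, define

$$
\widehat m_{u,k}(v)=\frac{\sum_{i=1}^n1\{A_i=a,U_i=u,\ v/2\le V_i\le v\}\,\omega_i^kH_k(Z_i/\omega_i)\,Q_v(T_i)}
{n\,e_v\,P(A=a,U=u)\sqrt{k!}}.
\tag{5}
$$

Every term that would require a missing measurement has $Q_v(T_i)=0$.

The bias of (5) is of order $v^{s+2}$, while its standard deviation grows roughly like $v^{-\kappa k}n^{-1/2}$. Low degrees should therefore use early visits and high degrees later ones. For finite $J$, set $\vartheta=\pi/(J+2)$ and

$$
y_j=\frac{1}{\sqrt{8\kappa(s+2)}}\,\frac{\sin\{(j+1)\vartheta\}}{\sin(j\vartheta)},\qquad
t_j=e^{-y_jL_n},\qquad j=1,\dots,J+1.
$$

The ratio of sines equals $\cos\vartheta+\sin\vartheta\cot(j\vartheta)$, so $y_1>\dots>y_J>y_{J+1}=0$. With $y_0=\infty$, the identity $\sin(x+\vartheta)+\sin(x-\vartheta)=2\cos\vartheta\sin x$ gives

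$$
(s+2)y_{j+1}+\frac1{8\kappa y_j}=c_J,\qquad j=0,\dots,J.
\tag{6}
$$

An optimal design assigns each participant one of $t_1,\dots,t_J$ uniformly at random. For small $\varepsilon>0$, put

$$
K_n=\sqrt{\frac{\log n}{\log\log n}},\qquad k_0=0,\qquad
k_j=\Big\lfloor\frac{(1-\varepsilon)K_n}{2\kappa y_j}\Big\rfloor\quad(1\le j\le J).
$$

The estimator $\widehat\tau$ substitutes $\widehat m_{u,k}(t_j)$ into (4) for $k_{j-1}\le k<k_j$, and omits the terms with $k\ge k_J$.

For polynomial growth curves, knowledge of the mediator parameters is unnecessary.

**Corollary 1.** *Suppose that the trajectories are polynomials of known degree $d\ge1$, with Gaussian coefficients having cell-specific means and a common nonsingular covariance. Let $U$ be trichotomous and monotone with $\rho$ given. Allow unrestricted timing and $d+1$ follow-up visits per person. For every $\varepsilon>0$ there are a design and an estimator that use $s$ and $\kappa$, but not the mediator parameters, $\sigma$ or the cell probabilities, with the following property. At each fixed value of these parameters satisfying (C1) and (C2), the maximal mean absolute error over $\mathcal H_s$ is at most $\exp\{-(c_\infty-\varepsilon)L_n\}$ for large $n$.*

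## 4 Application

The legacy model used for the DPS has the form of Section 3.2 when the random-effect splines are normalised to vanish at baseline. Suppose that the first follow-up visit is at one year and that $b(1)\ne0$. Without the hazard model, Theorem 1 replaces the indirect effect at each $\rho$ by an interval.

That interval can be short. Valtanen et al. report 166 diagnoses in 3505 person-years in the intervention group, or about 0.05 per year. If the counterfactual first-year risk were also 0.05, the interval would be at most 0.05 years long. Their estimate of the indirect effect is 0.97 years. Our results thus give no reason to reject that estimate. They show that its point identification at a given $\rho$ rests on the hazard model.

For future studies, Theorem 2 gives the fraction of the best possible exponent retained with $J$ distinct follow-up times.

| $J$ | 1 | 2 | 3 | 5 | 10 | $\infty$ |
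|---|---|---|---|---|---|---|
| $c_J/c_\infty$ | 0.500 | 0.707 | 0.809 | 0.901 | 0.966 | 1 |

Alternatively, one can report the mean event-free time between the first follow-up visit and $t_{\max}$. This is the window mean survival time of Paukner and Chappell (2021). By Proposition 1, its natural effects can be estimated at rate $n^{-1/2}$ without a model for the form of the hazard, given the mediator model and $p$.

## 5 Discussion

We have determined what remains of the nonparametric approach of Valtanen et al. when the latent nature of the mediator is taken into account. Under (C1) and (C2), a fixed schedule leaves the effects partially identified. The best designs identify them, but the minimax error over $\mathcal H_s$ decreases more slowly than every power of $n$. This holds for every number of confounder levels and every fixed counterfactual joint law, so stronger assumptions on the confounder cannot remove the obstruction.

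Monotonicity of the hazard in the mediator cannot remove it either. If $s\ge1$, the coefficients $\zeta_{a',u}$ are nonzero and $\eta_0$ is small, every hazard in $\mathcal H_s$ is already monotone in $g(M)$. Nor is dependence on the future essential. For linear trajectories, $g(M)=4.5\{M(t)-M(0)\}/t$, so these hazards depend only on the past.

The obstruction comes from integrating the survival curve down to time zero. It would disappear if one informative measurement were available regardless of the event, since the weight in (2) could then be applied to everyone.

The results have limitations. Theorem 2 determines only the leading term of the logarithm of the risk, and its schedule is not a finite-sample recommendation. Event times are assumed to be observed exactly. For spline trajectories with unknown parameters we have proved only the lower bound. We have also not treated the current change parameterisation, the second model considered by Valtanen et al.

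## Appendix A. Identification

**Proof of Proposition 1.** By (1) and (2),

$$
\sum_{u',u}p_{u'u}\frac{1\{A=a,U=u\}}{P(A=a,U=u)}\,
e^{\theta_{u'u}Z(v)-\theta_{u'u}^2\omega^2/2}\,1\{T>t\}
$$

is an unbiased estimator of $P(T_{a,M_{a^*}}>t)$. It is observable for $t\ge v$. Each exponential has second moment $\exp(\theta_{u'u}^2\omega^2)$ within its cell. Averaging over participants, and integrating over $t$, proves both claims. ∎

**Proof of Theorem 1.** Fix a cell $(a,u)$. The standardised baseline measurement and $Z(v)$ equal $(X_0,X)$ plus a Gaussian vector with known law, independent of $(X_0,X,T)$. Its characteristic function has no zeros.

Dividing characteristic functions on events $\{T\in E\}$ with $E\subset(v,t_{\max}]$ identifies the law of $(X_0,X,T)$ on $\{T>v\}$. The baseline measurement alone similarly identifies the law of $(X_0,T)$ on $\{T\le v\}$. Since $(X_0,X)$ is standard normal, subtraction identifies its law on $\{T\le v\}$. Thus only the coupling of $X$ and $T$, given $X_0$ and $T\le v$, remains undetermined.

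Conversely, replace this coupling by any other with the same conditional marginals. The pair $(X_0,X)$ remains standard normal. The new conditional law of $T$ defines a structural equation by the quantile transform of an independent uniform disturbance. Participants with $T\le v$ contribute only $(Y(0),T)$, whose law is unchanged. For the others, the entire latent law is unchanged. Hence every coupling is compatible with the data.

By the rearrangement inequality, the conditional mean of $\Lambda_u(X)T$ is largest under the comonotone coupling of these two variables and smallest under the countermonotone coupling. Both are realised by subsequently drawing $X$ from its conditional law given $\Lambda_u(X)$, $X_0$ and $T\le v$. Mixtures give all intermediate values, and the choices in different cells are unrelated. Formula (1) now gives the interval.

The contribution from $\{T\le v\}$ lies between zero and $v\,P(T_{a,M_{a^*}}\le v)$, which bounds the length. Under (C1), some $\Lambda_u$ is strictly convex. Under the density assumption, both $\Lambda_u(X)$ and $T$ are then conditionally nondegenerate. Their comonotone covariance is positive and their countermonotone covariance is negative, so the endpoints differ. ∎

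## Appendix B. Lower bound

Constants $c,C>0$ may change from line to line. They depend on the fixed model, $s$ and $\eta_0$, but not on $n$, $k$, the time intervals or the design.

**Lemma 1.** *Assume (C1) and (C2). For every sufficiently large even $k$ and every interval $(v,v+\delta)\subset(0,e^{-k})$, there is $h^1\in\mathcal H_s$ with the following properties.*

1. *The law of $(A,U,T)$ is the same under $h^1$ and $h^\circ$, and*
$$
\tau(h^1)-\tau(h^\circ)\ge\delta^{s+2}k^{-k/2}e^{-Ck}.
$$
2. *Let $0\le w\le v+\delta$. Suppose that a design has at most $N$ follow-up visits per person and none in $(w,v+\delta)$. Then the total variation distance between the two laws of the complete study data is at most $\{n(CkNw^{2\kappa})^k\}^{1/2}$.*

**Proof.** We change only a cell $(a,u)$ appearing in (C1), and suppress its subscripts.

*Step 1: a perturbation with vanishing moments.* Let $\varphi$ be the standard normal density, and put

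$$
G(y)=(1-y^2)_+^{k+s+2},\qquad
\psi(x)=\frac{G^{(k)}(x/\sqrt k)}{k!\,\varphi(x)} .
$$

The function $\psi$ is $C^{s+1}$ and is supported on $[-\sqrt k,\sqrt k]$. Cauchy's estimate on circles of radius one gives $|G^{(k+i)}|\le(k+i)!\,5^{k+s+2}$ for $i\le s+1$. On the support, $1/\varphi$ and its first $s+1$ derivatives are bounded by $e^{Ck}$. Therefore

$$
|\psi^{(i)}|\le e^{Ck},\qquad i=0,\dots,s+1 .
$$

Integration by parts shows that $\psi(X)$ is orthogonal to every polynomial in $X$ of degree below $k$. Since $k$ and $G$ are even, it also gives, for every real $\theta$,

$$
\mathbb E\{\psi(X)e^{\theta X}\}
=\frac{\sqrt k\,(\theta\sqrt k)^k}{k!}\int G(y)\cosh(\theta\sqrt k\,y)\,dy
\ge|\theta|^kk^{-k/2}(3/4)^{k+s+2}.
\tag{7}
$$

Here we used $k!\le k^k$ and $G\ge(3/4)^{k+s+2}$ on $[-1/2,1/2]$.

*Step 2: the alternative hazard.* Fix a nonzero smooth function $\chi\ge0$ with compact support in $(0,1)$. Let $S^\circ$ be the conditional survival function under $h^\circ$, and define

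$$
S^1(t\mid x_0,x)=S^\circ(t\mid x_0,x)+\beta\,\chi\Big(\frac{t-v}{\delta}\Big)\chi(x_0)\psi(x),
\qquad \beta=\delta^{s+1}e^{-C_1k}.
$$

The constant $C_1$ will be chosen large. Write $S^1=S^\circ(1+D)$.

On the support of $D$ we have $t\le e^{-k}\le t_*$, $0\le x_0\le1$ and $|x|\le\sqrt k$. There $h^\circ$ is constant in $t$ and $th^\circ\le C$. The functions $1/S^\circ=\exp(th^\circ)$ and $1/h^\circ$ have derivatives bounded by $e^{Ck}$ up to order $s+1$. Consequently,

$$
|\partial^\alpha D|\le\beta e^{Ck}\delta^{-|\alpha|},\qquad|\alpha|\le s+1 .
$$

For large $C_1$, the factor $\beta e^{Ck}$ is at most $1/2$. A derivative of $\log(1+D)$ is a sum of products of derivatives of $D$, of the same total order, divided by powers of $1+D$. It therefore satisfies the same bound with a larger $C$.

It follows that $h^1=-\partial_t\log S^1$ equals $h^\circ(1+\eta)$, where

$$
\eta=-\frac{\partial_t\log(1+D)}{h^\circ},\qquad
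|\partial^\alpha\eta|\le e^{(C-C_1)k}\le\eta_0\quad(|\alpha|\le s).
$$

Thus $h^1\in\mathcal H_s$, and $S^1$ is its survival function. Increasing $C_1$ also ensures that the difference $\Delta=f^1-f^\circ$ between the conditional event densities satisfies $|\Delta|\le1$.

*Step 3: separation.* Since $\mathbb E\psi(X)=0$, the law of $(A,U,T)$ is unchanged. By (1),

$$
\tau(h^1)-\tau(h^\circ)=\beta\delta\Big(\int\chi\Big)\,\mathbb E\chi(X_0)\;\mathbb E\{\Lambda_u(X)\psi(X)\}.
$$

By (7), every summand of $\Lambda_u$ makes a nonnegative contribution. The summand in (C1) gives part 1.

*Step 4: removing the design.* Call a participant *affected* if $(A,U)=(a,u)$ and $T\in(v,v+\delta)$. All visits of such a participant occur by time $w$. By (C2), they satisfy

$$
\sum_{\text{visits }V}\frac{b(V)^2}{\sigma^2}\le I:=CNw^{2\kappa}.
$$

Consider an auxiliary experiment that reveals $(A,U,X_0,T)$ for everyone and $X$ for every unaffected participant. For an affected participant it reveals

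$$
X^*=rX+\sqrt{1-r^2}\,\nu,\qquad r^2=I/(1+I),
$$

where $\nu$ is an independent standard normal variable. The observations in this experiment are independent and identically distributed.

The study data can be simulated from this experiment without knowing the hazard. For an unaffected participant, draw $\widetilde R$ and the measurement errors. For an affected participant, draw $\widetilde R$ and the baseline error. It remains to generate $b(V)X+\epsilon$ at each follow-up visit. If $I=0$, there are no such visits.

If $I>0$, then $\sqrt{I(1+I)}\,X^*$ is, given $X$, the endpoint of a Brownian motion with drift $X$ on $[0,I]$. Generate its path using a Brownian bridge, whose law does not involve $X$. At a visit $V$, read the next increment of length $b(V)^2/\sigma^2$ and multiply it by $\sigma^2/b(V)$. If $b(V)=0$, draw a fresh error instead. By the strong Markov property, this gives the required conditional law even when visits are chosen adaptively. The total length used is at most $I$.

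It is therefore enough to bound the distance in the auxiliary experiment.

*Step 5: the Hellinger distance.* Only affected participants contribute. Let a bar denote conditional expectation given $(X_0,X^*)$ under the Gaussian law of $(X_0,X,X^*)$. The squared Hellinger distance for one observation satisfies

$$
\mathsf H^2\le\int_v^{v+\delta}\mathbb E\Big(\sqrt{\bar f^1}-\sqrt{\bar f^\circ}\Big)^2dt .
$$

As a function of $x$, $\Delta$ has no Hermite component of degree below $k$. Since $\mathbb E\{H_i(X)\mid X^*\}=r^iH_i(X^*)$ and $|\Delta|\le1$, we have $\mathbb E\bar\Delta^2\le r^{2k}$.

The difference vanishes unless $X_0\in(0,1)$. If also $|rX^*|\le1$, then $P(|X|\le2\mid X^*)\ge1/2$, and hence $\bar f^\circ\ge c$. On this event the integrand is at most $\bar\Delta^2/c$.

When $|rX^*|>1$, the integrand is at most $|\bar\Delta|\le1$. Moreover,

$$
P(|rX^*|>1)\le r^{2k}\,\mathbb E(X^*)^{2k}\le(2kr^2)^k .
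$$

Therefore $\mathsf H^2\le r^{2k}/c+(2kr^2)^k\le(CkNw^{2\kappa})^k$. The total variation distance for $n$ observations is at most $\sqrt{n\mathsf H^2}$, which proves part 2. ∎

**Proof of the lower bound in Theorem 2.** We have $K_nL_n=\log n$. If $k\sim xK_n$ for a fixed $x>0$, then

$$
k=o(L_n),\qquad \tfrac12k\log k=(x/4+o(1))L_n .
\tag{8}
$$

Let $J$ be finite and fix $0<\varepsilon<y_J$. For this proof only, replace $y_{J+1}=0$ by $\varepsilon$, so that $t_{J+1}=e^{-\varepsilon L_n}$. Set $t_0=0$. At least one of the $J+1$ disjoint intervals $(t_j,t_{j+1})$, $0\le j\le J$, contains no visit time of the design. Apply Lemma 1 to this interval with $w=t_j$. Its length is $(1-o(1))t_{j+1}$.

If $j=0$, take a fixed large even $k$. The two laws coincide, and the separation is at least $ct_1^{s+2}=c\,e^{-c_JL_n}$ by (6).

If $j\ge1$, take an even $k\sim(1+\varepsilon)K_n/(2\kappa y_j)$. By (8), the interval lies in $(0,e^{-k})$ for large $n$. Since $\log(CkN)=o(L_n)$,

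$$
n(CkNt_j^{2\kappa})^k=n^{-\varepsilon+o(1)}\longrightarrow0 .
$$

The separation is at least

$$
\exp\Big[-\Big\{(s+2)y_{j+1}+\frac{1+\varepsilon}{8\kappa y_j}+o(1)\Big\}L_n\Big].
$$

By (6), the expression in braces is $c_J+O(\varepsilon)+o(1)$.

For $J=\infty$, put $y=\{8\kappa(s+2)\}^{-1/2}$. Apply the lemma with $v=0$, $\delta=w=e^{-yL_n}$ and an even $k\sim(1+\varepsilon)K_n/(2\kappa y)$. The same calculation applies, because $(s+2)y+1/(8\kappa y)=c_\infty$.

In every case, both $DE$ and $IE$ change by the separation in $\tau$, since the law of $(A,T)$ is unchanged. For two laws with total variation distance $d_{TV}$, the larger mean absolute error is at least $(1-d_{TV})/2$ times the separation (Le Cam's inequality). All bounds are uniform over designs. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## Appendix C. Upper bound

**Lemma 2.** *Assume (C2). Uniformly over $h\in\mathcal H_s$, $k\ge0$ and $v\le t_*/2$ with $e_v>0$,*

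$$
|\mathbb E\widehat m_{u,k}(v)-m_{u,k}|\le Cv^{s+2},\qquad
\operatorname{var}\widehat m_{u,k}(v)\le\frac{C^{k+1}v^{-2\kappa k}}{ne_v}.
$$

**Proof.** Comparing coefficients of $z^k$ in (2) gives

$$
\mathbb E_u\{\omega^kH_k(Z/\omega)\mid X_0,X,T,V\}=H_k(X).
$$

The bias is therefore $\mathbb E_u[H_k(X)\{Q_v(T)-T\}]/\sqrt{k!}$. By the Cauchy–Schwarz inequality, it is bounded by the $L^2$ norm of

$$
\mathbb E_u\{Q_v(T)-T\mid X_0,X\}
=\int_v^{2v}q(t/v)S(t\mid X_0,X)\,dt-\int_0^vS(t\mid X_0,X)\,dt .
$$

By the choice of $q$, the right side vanishes when $S$ is a polynomial in $t$ of degree at most $s$. On $[0,t_*]$, differentiating $S=\exp(-\int h)$ gives $|\partial_t^{s+1}S|\le C(1+h^\circ)^{s+1}$. This envelope is square integrable under the Gaussian law. Taylor's theorem now gives the bias bound.

For the variance, $Q_v$ is uniformly bounded. Given $V$ and the cell, $Z/\omega$ is standard normal, so $\mathbb E_u\{H_k(Z/\omega)^2\mid V\}=k!$. Finally, (C2) gives $\omega^2\le Cv^{-2\kappa}$ for $V\in[v/2,v]$. ∎

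**Proof of the upper bound in Theorem 2.** Fix a finite $J$ and $\varepsilon\in(0,1)$, and use the estimator of Section 3.5. We need only that $e_{t_j}\ge n^{-o(1)}$ for $j=1,\dots,J$. This holds when $V$ is uniform on $\{t_1,\dots,t_J\}$, and also when it is uniform on $(0,t_{\max})$.

Put $\bar\theta=\max|\theta_{u'u}|$ and $\Gamma(k)=\sum_{i\ge k}\bar\theta^i/\sqrt{i!}$. Then $\Gamma(0)<\infty$. Stirling's formula and (8) give

$$
\Gamma(k_j)=\exp\Big[-\Big\{\frac{1-\varepsilon}{8\kappa y_j}+o(1)\Big\}L_n\Big],\qquad j=1,\dots,J .
$$

For $k<k_j$ we have $t_j^{-\kappa k}\le n^{(1-\varepsilon)/2}$. Sum the biases and standard deviations from Lemma 2 with the weights in (4), and bound the omitted coefficients by $t_{\max}$. With $t_{J+1}=1$, this yields

$$
\sup_{h\in\mathcal H_s}\mathbb E_h|\widehat\tau-\tau|
\le C\sum_{j=0}^{J}t_{j+1}^{s+2}\,\Gamma(k_j)+n^{-\varepsilon/2+o(1)} .
$$

By (6), every summand is at most $\exp[-\{(1-\varepsilon)c_J+o(1)\}L_n]$. The final term is negligible, as is the error in estimating the two treatment-group means.

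Letting $\varepsilon$ decrease sufficiently slowly proves the result for finite $J$. Under the uniform design on $(0,t_{\max})$, the bound holds for every finite $J$. Letting $J$ increase sufficiently slowly gives $c_\infty$. ∎

## Appendix D. Unknown mediator parameters

**Proof of Corollary 1.** Split the sample in half. Measure the first half at $0,v,\dots,(d+1)v$, where $v=n^{-1/(8d)}$, and retain those with $T>(d+1)v$. With probability $1-O(1/n)$, each cell retains at least $cn$ participants.

The $(d+1)$th difference of each participant's measurements is pure noise. These differences estimate $\sigma^2$ with root mean squared error $O(n^{-1/2})$.

Interpolating the first $d+1$ measurements gives the coefficient vector plus independent Gaussian noise. The noise covariance is $\sigma^2$ times a known matrix with entries $O(v^{-2d})=O(n^{1/4})$. Sample first and second moments, corrected for this covariance, therefore estimate the moments among retained participants with root mean squared error $O(n^{-1/4})$. These differ from the population moments by $O(v)$, because

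$$
P\{T\le(d+1)v\mid A,U,X_0,X\}\le Cv\,h^\circ(0\mid X_0,X).
$$

Estimate the cell probabilities from the whole first half, and obtain $p$ from them and $\rho$. By Chebyshev's inequality, with probability $1-O(v)$ all parameter errors are $O(n^{-\alpha})$, where $\alpha=1/(16d)$. These statements are uniform over $\mathcal H_s$. Condition on this event.

For the second half, use one uniformly timed visit. Apply the estimator of Section 3.5 with the estimated parameters, a fixed large $J$ and a fixed small tuning constant. At every visit time used, $|b(V)|\ge n^{-o(1)}$. Hence the plug-in version of $Z$ has the form

$$
\widehat Z=\alpha_0+(1+\alpha_1)X+\alpha_2X_0+\nu ,
$$

where $\nu$ is centred Gaussian and independent of $(X_0,X,T)$. The quantities $\alpha_0,\alpha_1,\alpha_2$ and $\widehat\omega^2-\operatorname{var}(\nu)-1$ are all bounded in absolute value by $n^{-\alpha+o(1)}$.

Uniformly over complex $|z|=1$, the conditional mean of $\exp(z\widehat Z-z^2\widehat\omega^2/2)$ is thus within $n^{-\alpha+o(1)}$ of $\exp(zX-z^2/2)$ in $L^2$. By Cauchy's formula, the conditional mean of $\widehat\omega^kH_k(\widehat Z/\widehat\omega)$ is within $k!\,n^{-\alpha+o(1)}$ of $H_k(X)$. Its second moment is at most $\{C(k+1)\omega^2\}^k$.

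For $k=O(K_n)$, both $k!$ and $\{C(k+1)\}^k$ are $n^{o(1)}$. Lemma 2 therefore remains valid with an additional bias $n^{-\alpha+o(1)}$ and an additional variance factor $n^{o(1)}$. Estimating $p$, the shifts and the cell probabilities adds an error of at most $n^{-\alpha+o(1)}$.

Finally, truncate $\widehat\tau$ to $[0,t_{\max}]$, and set it to zero whenever the plug-in formulas are undefined. The exceptional event then contributes $O(v)$. All additional errors are negligible on the scale $e^{-CL_n}$, so Appendix C gives the claim. ∎
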